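# Does SMOTE rebalance? A sharp dimension threshold for SMOTE and random forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** SMOTE is meant to make a classifier behave as if both classes were equally frequent. We show that it ceases to do so once the number $d$ of features exceeds $4\log n/\log\log n$, where $n$ is the number of minority samples. For a Gaussian minority class, we compute the limit of Breiman's random forest, with greedy splits and logarithmic depth, trained after SMOTE with $K$ neighbors. The limit is governed by $\lambda=\lim\sqrt d\,(K/n)^{2/d}$. If $\lambda=0$, SMOTE acts as class weighting. If $\lambda=\infty$, the forest isolates the synthetic samples and predicts as if no rebalancing had been applied. In between, the predicted odds are multiplied by an explicit random factor, and both ROC AUC and PR AUC are strictly degraded. Beyond the Gaussian case, we prove that interpolated samples can be separated from every log-concave majority class above the same threshold, for any choice of neighbors, under a mild bound on the minority density.

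## 1 INTRODUCTION

In imbalanced classification, one often modifies the training set so that both classes have the same weight. This can be done by weighting, by resampling, or by creating new minority samples. The standard method of the last kind is SMOTE (Chawla et al., 2002), which draws points on the segments joining minority samples to their nearest neighbors.

Sakho et al. (2026) ask whether such strategies are needed. In fixed dimension, they prove that SMOTE reproduces the minority distribution when $K/n\to0$, with a deficit near the boundary of the support. In their experiments, a random forest of tuned depth usually does as well without rebalancing as with it. Their theorems concern the law of one synthetic point, and leave open what the forest learns from the augmented data.

A theory of this question should let the dimension grow, since $d$ and $\log n$ are comparable in tabular data. A new phenomenon then appears. Interpolation leaves a small trace on every feature, including the irrelevant ones. A flexible learner adds up these traces and recognizes the synthetic samples, which then have no influence on predictions at real points.

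**Contributions** Let $\lambda_n=\sqrt d\,(K/n)^{2/d}$. For fixed $K$ and $d\sim\alpha\log n/\log\log n$, this quantity tends to $0$ if $\alpha<4$ and to $\infty$ if $\alpha>4$.

- When $\lambda_n\to\infty$, interpolated samples leave a thin shell that contains the majority class, for any log-concave majority distribution (Theorem 3.1). Empirical risk minimizers able to represent this shell converge to the imbalanced posterior (Corollary 3.2).
- For Gaussian data, we find the limit of the SMOTE density in every regime (Theorem 3.3). It shows that the above threshold is sharp.
- Our main result, Theorem 4.3, gives the limit of the random forest trained after SMOTE in every regime. The loss of the rebalancing effect extends to the Multivariate Gaussian SMOTE (MGS) of Sakho et al. (2026) and to bounded independent features (Proposition 4.5).

## 2 RELATED WORKS

The density of SMOTE was derived by Elreedy et al. (2023). Its convergence in fixed dimension is studied by Sakho et al. (2026) and Kamalov et al. (2026). Ahmad et al. (2025) and Xia and Klusowski (2026) prove risk bounds for empirical risk minimization after SMOTE, with an extra term of order $(K/n)^{1/d}$. The latter authors conclude that random oversampling is preferable in moderately high dimension. These bounds do not say which function is learned when SMOTE fails.

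The closest precursor of our conclusion is Blagus and Lusa (2013). They compute the variance shrinkage of SMOTE in high dimension, and observe experimentally that it then hardly reduces the bias of most classifiers towards the majority class. Liu (2026) reports that SMOTE affects the calibration of tree ensembles much less than undersampling does. We prove that the rebalancing effect disappears, and we locate the dimension at which this happens.

On the side of forests, Scornet et al. (2015) and Klusowski and Tian (2024) prove consistency with greedy splits and i.i.d. data. Mayala et al. (2025) study rebalancing for centered forests, under an i.i.d. assumption that excludes SMOTE. To our knowledge, no limit was known for a greedy forest trained after SMOTE.

Several ideas are borrowed. That linear interpolation leaves the Gaussian shell is familiar in generative modeling (White, 2016). The attraction of nearest neighbors towards the center is the hubness effect of Radovanović et al. (2010). Our Lemma B.3 adapts the inequality of Klusowski and Tian (2024) between impurity decrease and correlation with additive functions.

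## 3 A STUDY OF SMOTE IN GROWING DIMENSION

**Notations** We write $B(x,r)$ for Euclidean balls and $c_d$ for the volume of $B(0,1)$. Recall that $c_d\le(2\pi e/d)^{d/2}$, with equality up to a factor $e^{o(d)}$. The standard Gaussian density on $\mathbb R^d$ is $\varphi$, and
$$G(x)=\frac{\|x\|^2-d}{\sqrt{2d}}.$$
The letters $c,C$ denote positive constants that do not depend on $n,d,K$.

### 3.1 SMOTE algorithm

We observe $n$ minority samples (label $1$) with law $P$ and $M>n$ majority samples (label $0$) with law $Q$, all independent. Let $N=n+M$. SMOTE draws a center $X_c$ uniformly among the minority samples. It then draws a partner $X_p$ uniformly among the $K$ nearest minority neighbors of $X_c$, and an independent $W\sim\mathcal U([0,1])$. It returns
$$Z=X_c+W(X_p-X_c).$$
This is repeated independently $M-n$ times, and the resulting points receive label $1$. We set
$$h=(K/n)^{1/d},\qquad\lambda_n=\sqrt d\,h^2 .$$

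We call *interpolation scheme* the more general procedure in which each center has conditional probability at most $\omega/n$, and the $K$ candidate partners are other minority samples selected by an arbitrary rule. SMOTE has $\omega=1$, whatever the metric. The sampling rules of Borderline SMOTE 1 (Han et al., 2005) and ADASYN (He et al., 2008) are covered with $\omega=n$.

### 3.2 Theoretical results for log-concave data

Let $Q$ be log-concave with mean $b$ and invertible covariance $\Sigma$, and let $P$ have a bounded density $f_P$. Define
$$\kappa=(\det\Sigma)^{1/d}\|f_P\|_\infty^{2/d},\qquad S_t=\Big\{x:\big|\,\|\Sigma^{-1/2}(x-b)\|^2-d\,\big|\le t\sqrt d\Big\}.$$

We use two theorems on a log-concave vector $X$ with mean zero and identity covariance. The thin-shell theorem states that $\operatorname{Var}\|X\|^2\le Cd$ (Klartag and Lehec, 2025b). The slicing theorem, in its functional form, states that the density of $X$ is at most $C^d$ (Klartag and Lehec, 2025a). By the latter, $\kappa$ is bounded if $P\le C^dQ$, or if $P$ is log-concave and $\det\Sigma\le C^d\det\operatorname{Cov}(P)$.

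**Theorem 3.1.** *For every interpolation scheme and every $t>0$,*
$$Q(S_t)\ge1-\frac C{t^2},\qquad\mathbb P(Z\in S_t)\le\omega2^{-d}+24\sqrt{\frac{\kappa t}{\lambda_n}} .$$

The proof is given in Appendix A.1. For SMOTE with bounded $\kappa$ and $\lambda_n\to\infty$, one quadratic statistic therefore separates the synthetic samples from the majority class. This holds even if $P=Q$. A learner can predict $1$ outside the shell and fit the real data inside it.

To state this precisely, let $\eta$ be the probability of label $1$ given $x$ under the original class proportions. Let $\|\cdot\|_0$ be the $L^2$ norm for $(nP+MQ)/N$.

**Corollary 3.2.** *Let $t=\lambda_n^{1/5}$, and let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $V$. Assume that $\mathcal F$ contains $\max(f_0,\chi)$, where $f_0$ and $\chi$ take values in $[0,1]$, $\chi=0$ on $S_{t/2}$, and $\chi=1$ outside $S_t$. If $\hat f$ minimizes the squared error on the augmented sample over $\mathcal F$, then*
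$$\mathbb E\|\hat f-\eta\|_0^2\le\|f_0-\eta\|_0^2+C\sqrt{V/N}+C(1+\sqrt\kappa)\lambda_n^{-2/5}+\omega2^{-d}.$$

The proof is given in Appendix A.2. The target is $\eta$, the posterior that rebalancing was supposed to modify. The requirement on $\mathcal F$ is light: for $\lambda_n\ge1$, a ReLU network of fixed depth with $O(d^2)$ weights computes a suitable $\chi$, using piecewise linear approximations of the squares.

### 3.3 The exact limit for Gaussian data

For $\lambda\in[0,\infty)$, let
$$\Psi_\lambda(u)=\int_0^1e^{-\tau_wu-\tau_w^2/2}\,dw,\qquad\tau_w=\frac{\lambda\,w(2-w)}{\sqrt2}.$$
Thus $\Psi_0=1$. We also set $\Psi_\infty=0$. Let $f_Z$ be the unconditional density of a SMOTE sample.

**Theorem 3.3.** *Let $P=\mathcal N(0,I_d)$, $d\to\infty$ and $\lambda_n\to\lambda\in[0,\infty]$. Then, for $X\sim P$,*
$$\frac{f_Z(X)}{\varphi(X)}-\Psi_\lambda(G(X))\to0$$
*in probability. If $\lambda<\infty$, the convergence also holds in $L^1$.*

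The proof is given in Appendix A.3. The law of $Z$ thus approaches $P$ in total variation exactly when $\lambda=0$. It becomes singular to $P$ exactly when $\lambda=\infty$, so the condition $\lambda_n\to\infty$ for separation cannot be weakened.

For $0<\lambda<\infty$, the function $\Psi_\lambda$ is decreasing: SMOTE overfills the center and depletes the periphery. This is the counterpart of the boundary effect of Sakho et al. (2026, Theorem 3.6), but it now affects typical points.

## 4 RANDOM FORESTS TRAINED AFTER SMOTE

### 4.1 Setting

As in Sakho et al. (2026), the class proportions converge to positive constants.

**Assumption 4.1.** We have $n/M\to\rho\in(0,1)$, $d\to\infty$ and $d\le n$. The class distributions are $P=\mathcal N(0,I_d)$ and $Q=e^{-g}P$, where $g(x)=\sum_{j\le s}g_j(x_j)$, with $s$ fixed and $g_1,\dots,g_s$ fixed Lipschitz functions.

This is a sparse additive logistic model. It contains the case of two Gaussian classes whose means differ on $s$ coordinates.

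We consider the forest of Breiman (2001). Each tree is grown on the augmented sample or on a bootstrap resample of it. At each node, $m_{\rm try}$ coordinates are drawn uniformly, and the split with the largest decrease of Gini impurity along them is made. A leaf predicts its average label. The forest prediction $F_n$ is the average of any number of trees.

**Assumption 4.2.** The maximal depth is $k=\lfloor\beta\log_2n\rfloor$ for a fixed $\beta\in(0,1)$, and $k\,m_{\rm try}/d\to\infty$.

The choice $m_{\rm try}=d$ is always allowed. The default $m_{\rm try}=\lfloor\sqrt d\rfloor$ is allowed for $d=o(\log^2n)$, a range that contains the threshold.

### 4.2 Results

**Theorem 4.3.** *Grant Assumptions 4.1 and 4.2. Let $K=K_n$ be any sequence such that $\lambda_n\to\lambda\in[0,\infty]$. Define $m_\lambda$ by*
$$\frac{m_\lambda(x)}{1-m_\lambda(x)}=e^{g(x)}\Big[\rho+(1-\rho)\,\Psi_\lambda(G(x))\Big].$$
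*Then the forest trained after SMOTE satisfies*
$$\mathbb E\int|F_n-m_\lambda|\,d(P+Q)\to0 .$$

The proof is given in Appendix A.4. It also shows that the limiting odds are $\rho e^g$ without rebalancing and $e^g$ with class weights. For fixed $K$, we obtain three regimes.

| Regime | Dimension | Effect of SMOTE |
|---|---|---|
| $\lambda=0$ | $d\le(4-\varepsilon)\log n/\log\log n$ | same limit as class weights |
| $0<\lambda<\infty$ | $d\log d=4\log n+O(d)$ | odds corrupted by irrelevant features |
| $\lambda=\infty$ | $d\ge(4+\varepsilon)\log n/\log\log n$ | same limit as no rebalancing |

Increasing $K$ increases $\lambda_n$. In the last regime, no choice of $K$ restores the rebalancing effect.

We now turn to performance on real test data. Write $\psi=\log(\rho+(1-\rho)\Psi_\lambda)$, and let $\zeta\sim\mathcal N(0,1)$ be independent of the test point $X$ and of its label.

**Corollary 4.4.** *In the setting of Theorem 4.3, assume that $g(X)$ has no atom. The ROC AUC and PR AUC of $F_n$ converge in probability to those of the score $g(X)+\psi(\zeta)$. Both limits are optimal if $\lambda\in\{0,\infty\}$ and strictly suboptimal otherwise. The recall of the rule $F_n>1/2$ converges in probability to $P(g>0)$ if $\lambda=0$, and to $P(g>\log(1/\rho))$ if $\lambda=\infty$.*

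The proof is given in Appendix A.5. In this model, SMOTE never improves the limiting ranking, which agrees with the main empirical finding of Sakho et al. (2026).

The intermediate regime is narrow asymptotically but wide at usual sample sizes. With $K=5$, the sizes of their data sets give $\lambda_n\approx0.2$ for Phoneme, $1.3$ for California (1%), $2.6$ for House_16H (1%) and $5.1$ for Ionosphere (10%). These data are not Gaussian, so the values only indicate the scale.

### 4.3 Variants of SMOTE

MGS draws a uniform center. It then samples the Gaussian law having the empirical mean and covariance of this center and its $K$ neighbors. The default is $K=d+1$. MGS can leave the convex hull of the data, but the forest still recognizes its samples.

**Proposition 4.5.** *Grant Assumption 4.2. The conclusion of Theorem 4.3 holds with $\lambda=\infty$ in both of the following cases.*

*(a) Assumption 4.1 holds, MGS is used with $K=d+1$, $\lambda_n\to\infty$, and $d=O(\log n)$.*

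*(b) Assumption 4.1 holds with $P$ replaced by $\nu^{\otimes d}$, where $\nu$ is a fixed law with a density, bounded support, mean $0$ and variance $1$. Any interpolation scheme is used, and $d/\log n\to\infty$.*

The proof is given in Appendix A.6.

## 5 CONCLUSION AND PERSPECTIVES

We have determined what a greedy random forest learns from SMOTE in a Gaussian model. As the dimension grows, SMOTE first acts as class weighting, then adds noise to the ranking, and finally has no effect on the limit. Class weights reach the balanced posterior in all three regimes.

These are statements about limits. They do not exclude finite-sample gains, such as those observed by Sakho et al. (2026) under extreme imbalance. Fully grown trees and the case $\rho=0$ remain open. For general log-concave data, our guarantee concerns empirical risk minimizers. Our argument for greedy forests also needs the synthetic samples to leave the shell on its inner side, which we have proved only in the settings of Section 4.

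## A MAIN PROOFS

The technical lemmas used below are stated and proved in Appendix B.

### A.1 Proof of Theorem 3.1

The first bound follows from the thin-shell theorem and Chebyshev's inequality.

For the second, let $D=\|\Sigma^{-1/2}(X_p-X_c)\|$ and $r^2=h^2d/(8\pi e\kappa)$. Every ellipsoid $x+\Sigma^{1/2}B(0,r)$ has $P$-measure at most
$$\kappa^{d/2}c_dr^d\le(h^2/4)^{d/2}=2^{-d}K/n .$$
Given the data, each ordered pair of minority samples is selected with probability at most $\omega/(nK)$. Summing over pairs gives
$$\mathbb P(D\le r)\le\omega2^{-d}.\tag{1}$$

Given the pair, $\|\Sigma^{-1/2}(Z-b)\|^2=D^2(W-w_0)^2+a_0$ for some reals $w_0,a_0$. The event $Z\in S_t$ confines $(W-w_0)^2$ to an interval of length $2t\sqrt d/D^2$. Its conditional probability is thus at most $2(2t\sqrt d/D^2)^{1/2}$. For $D>r$, this is at most $8(\pi e\kappa t/\lambda_n)^{1/2}\le24(\kappa t/\lambda_n)^{1/2}$. ∎

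### A.2 Proof of Corollary 3.2

Let $f_1=\max(f_0,\chi)$, and let $\hat R$ be the mean squared error on the $N$ real samples. The function $f_1$ makes no error on synthetic samples outside $S_t$. By definition of $\hat f$,
$$\hat R(\hat f)\le\hat R(f_1)+\frac1N\#\{\text{synthetic samples in }S_t\}.$$

The uniform deviation bound for VC-subgraph classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1), applied to each class of samples, gives $\mathbb E\sup_{f\in\mathcal F}|\hat R(f)-\mathbb E\hat R(f)|\le C\sqrt{V/N}$. Moreover, $\mathbb E\hat R(f)-\|f-\eta\|_0^2$ does not depend on $f$. Hence
$$\mathbb E\|\hat f-\eta\|_0^2\le\|f_1-\eta\|_0^2+C\sqrt{V/N}+\mathbb P(Z\in S_t).$$

Finally, $(f_1-\eta)^2\le(f_0-\eta)^2+(1-\eta)\mathbf 1_{S_{t/2}^c}$, and the last term has integral at most $Q(S_{t/2}^c)$. Theorem 3.1 concludes. ∎

### A.3 Proof of Theorem 3.3

We use $D$, $U$ and $H$ from Lemma B.2, and $\Lambda$ from Lemma B.1.

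**Case $\lambda=\infty$.** By Lemma B.2 (ii) and (iv), $G(Z)\to-\infty$ in probability. Hence $\int_{\{G\ge-R\}}(f_Z/\varphi)\,dP\to0$ for every $R$. The claim follows because $G(X)$ is tight.

**Case $0<\lambda<\infty$.** Here $h\to0$. Let $\|x\|^2=d+O(\sqrt d)$ and $r^2=ah^2d$, with $a>0$ fixed. On $B(x,r)$ we have $\varphi=\varphi(x)e^{o(d)}$, and
$$\varphi(x)c_dr^d=(K/n)\,a^{d/2}e^{o(d)}.\tag{2}$$
By Lemma B.2 (i), both $nU/K$ and its inverse are tight. Taking $a$ on either side of $1$ shows that $D^2/(h^2d)\to1$, that is, $D^2/\sqrt d\to\lambda$ in probability. Lemmas B.1 and B.2 (iii) then give
$$\langle X_c,X_p-X_c\rangle=-D^2(1+o_{\mathbb P}(1))+O_{\mathbb P}(D).$$

Therefore $G(Z)=a_0+a_1W+a_2W^2$, where $(a_0,a_1,a_2)$ is independent of $W$ and converges in law to $(\zeta,-\sqrt2\lambda,\lambda/\sqrt2)$, with $\zeta\sim\mathcal N(0,1)$.

For deterministic coefficients with $a_2\ne0$, the density of $a_0+a_1W+a_2W^2$ at $u$ is the sum of $|a_1+2a_2w|^{-1}$ over the preimages $w\in(0,1)$ of $u$. By Scheffé's lemma, this law is continuous in the coefficients for the total variation distance. By Skorokhod's representation and dominated convergence, $G(Z)$ converges in total variation to $\zeta-\tau_W$. The latter has density $\Psi_\lambda$ with respect to $\mathcal N(0,1)$.

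The laws of $Z$ and $X$ are rotation invariant, so $f_Z/\varphi$ is the ratio of the densities of $G(Z)$ and $G(X)$, evaluated at $G$. Also, $G(X)$ converges to $\mathcal N(0,1)$ in total variation, $\Psi_\lambda(u)\le e^{\lambda|u|}$, and $\mathbb Ee^{2\lambda|G(X)|}$ is bounded for large $d$. The $L^1$ convergence follows.

**Case $\lambda=0$.** We bound $f_Z$ from below. Fix $\varepsilon\in(0,1)$ and let $|\,\|z\|^2-d\,|\le\sqrt d/\varepsilon$. For fixed $\varepsilon$, all error terms below are uniform in the other variables. Let $\sigma$ be the uniform probability on the unit sphere, and extend $H$ by zero beyond $1$. By Lemma B.2 (i), the density of $Z$ given $W=w$ is
$$f_w(z)=d\,c_d\iint\varphi(x)\,\varphi(z+\bar wr\theta)\,H\big(P(B(x,r))\big)\,r^{d-1}\,dr\,\sigma(d\theta),$$
where $x=z-wr\theta$ and $\bar w=1-w$.

Restrict this integral to $r\le r_*=2h\sqrt d$ and to $\Theta=\{\theta:|\langle z,\theta\rangle|\le d^{1/4}\}$. Since $r_*^2=4\lambda_n\sqrt d$, the quantities $r^2$, $r\langle z,\theta\rangle$ and $\|x\|^2-\|z\|^2$ are then all $o(\sqrt d)$. By Lemma B.1, for large $n$,
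$$P(B(x,r))=\varphi(x)\,d\,c_d\int_0^re^{\Lambda(t\|x\|)-t^2/2}t^{d-1}dt\le(1+\varepsilon)\varphi(x)c_dr^d=:u_\theta(r).$$

The logarithmic derivative of $u_\theta$ is $d/r+w\langle z,\theta\rangle-w^2r=(1+o(1))d/r$, so $u_\theta$ is increasing. By (2), $u_\theta(r_*)\ge K/(\varepsilon n)$. Let $r_\theta(u)$ be its inverse. As $H$ is nonincreasing, the change of variable $u=u_\theta(r)$ gives
$$\frac{f_w(z)}{\varphi(z)}\ge\frac{1-o(1)}{1+\varepsilon}\int_0^{K/(\varepsilon n)}H(u)\int_\Theta e^{-\bar wr_\theta(u)\langle z,\theta\rangle-\bar w^2r_\theta(u)^2/2}\,\sigma(d\theta)\,du .$$

Define $r_0$ by $(1+\varepsilon)\varphi(z)c_dr_0^d=u$. Then $r_\theta(u)/r_0=(\varphi(z)/\varphi(x))^{1/d}=1+o(d^{-1/2})$. Replacing $r_\theta(u)$ by $r_0$ thus changes the exponent by $o(1)$.

After this replacement, the integral over the whole sphere is $\exp(\Lambda(\bar wr_0\|z\|)-\bar w^2r_0^2/2)$, which equals $1+o(1)$ by Lemma B.1. Under the corresponding tilt of $\sigma$, the variable $\langle z,\theta\rangle$ has mean $O(r_0)=o(d^{1/4})$ and variance $O(1)$. The integral over $\Theta$ is therefore also $1+o(1)$.

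Finally, $\mathbb P(U\le K/(\varepsilon n))\ge1-\varepsilon$ by Markov's inequality. Hence $f_Z(z)/\varphi(z)\ge1-2\varepsilon-o(1)$ on a set of $P$-measure at least $1-2\varepsilon^2$. Since $\varepsilon$ is arbitrary, $\int|f_Z-\varphi|=2\int(\varphi-f_Z)_+\to0$. ∎

### A.4 Proof of Theorem 4.3

By convexity, it suffices to treat one tree. Let $\hat\mu$ be the empirical law of its training pairs $(x,y)$, and let $f_\ell$ be its prediction when truncated at depth $\ell$. Limits of random quantities are in probability.

We first record two consequences of the assumptions.

- If $\lambda<\infty$, then $d(\log d-C)\le4\log n$. Hence $d=o(\log n)$ and $d/k\to0$.
- If $\lambda=\infty$, then $kh^4\to\infty$. Indeed, $kh^4=k\lambda_n^2/d\ge c\lambda_n^2$ when $d\le\log n$, and $h^4\ge e^{-4}$ otherwise.

Let $G^\circ(x)=(2d)^{-1/2}\sum_{j>s}(x_j^2-1)$. Define the finite measure
$$\mu=\tfrac12\,Q\otimes\delta_0+\tfrac12\,\big(e^{\psi(G^\circ)}P\big)\otimes\delta_1 .$$
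Its regression function $m$ has logit $g+\psi(G^\circ)$. The function $\psi$ is constant for $\lambda\in\{0,\infty\}$, and it is decreasing and $\lambda$-Lipschitz otherwise. Thus $m-m_\lambda\to0$ in $L^1(P+Q)$. Since $e^\psi\ge\rho$, it suffices to prove
$$\int(f_k-m)^2\,d\mu\to0 .\tag{3}$$

Set $\hat\mu^\circ=\hat\mu$ if $\lambda<\infty$. If $\lambda=\infty$, let $\hat\mu^\circ$ be the part of $\hat\mu$ carried by real samples. In both cases, $\mathbb E\hat\mu^\circ-\mu\to0$ in total variation. For $\lambda<\infty$, this is Theorem 3.3 together with $\Psi_\lambda(G)-\Psi_\lambda(G^\circ)\to0$ in $L^1(P)$.

**Step 1: a level at which little is gained.** By Lemma B.2 (v), Lemma B.3 applies. Let $\ell<k$ be the level it provides, and write $f=f_\ell$. Since $\int(y-f)\,d\hat\mu=0$,
$$\mathbb E\Big|\int(y-f)g\,d\hat\mu\Big|\to0,\qquad\mathbb E\Big|\int(y-f)v\,d\hat\mu\Big|\le C\sqrt{d/k}\quad\text{for }v\in\{G,G^\circ\}.\tag{4}$$

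**Step 2: if $\lambda=\infty$, the synthetic samples are isolated.** Let
$$T(x)=\frac{d-\|x\|^2}{h^2d}=-\frac{\sqrt2\,G(x)}{\lambda_n}.$$
We have $\int|T|\,d(P+Q)\to0$. By Lemma B.2 (ii), (iv) and (v),
$$\max_j\mathbb EZ_j^6\le C,\qquad\mathbb E\,T(Z)_-\to0,\qquad\lim_{\varepsilon\to0}\limsup_n\mathbb P(T(Z)<\varepsilon)=0 .\tag{5}$$
When $\lambda=\infty$, these are the only properties of the synthetic samples that the proof uses.

By (4), $\mathbb E|\int(y-f)T\,d\hat\mu|\le C/(h^2\sqrt k)\to0$. The real samples contribute $o(1)$ to this integral. Writing $\hat\mu^{\rm s}=\hat\mu-\hat\mu^\circ$, we get $\mathbb E|\int(1-f)T\,d\hat\mu^{\rm s}|\to0$. For every $\varepsilon>0$,
$$1-f\le\mathbf 1\{T<\varepsilon\}+\varepsilon^{-1}\big[(1-f)T+T_-\big].$$
Together with (5), this yields
$$\mathbb E\int(1-f)\,d\hat\mu^{\rm s}\to0 .\tag{6}$$

**Step 3: passage to $\mu$.** For all $\lambda$, with $A$ ranging over the cells of level $\ell$,
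$$\sum_A\Big|\int_A(y-f)\,d\hat\mu^\circ\Big|\to0,\qquad\int(y-f)g\,d\hat\mu^\circ\to0,\tag{7}$$
$$\int(y-f_k)^2d\hat\mu^\circ\le\int(y-f)^2d\hat\mu^\circ+o_{\mathbb P}(1).\tag{8}$$
Indeed, these relations hold for $\hat\mu$, because $f$ is a cell average, by (4), and because splitting reduces the training error. If $\lambda=\infty$, the synthetic part is negligible by (6) and the Cauchy–Schwarz inequality.

By Lemma B.4, (7) and (8) remain true with $\mu$ in place of $\hat\mu^\circ$. For the sum of absolute values, insert a sign on each cell. For $g$, clip at $\pm R$, which costs at most $C/R$ in expectation since second moments are bounded.

Let $\bar f$ be the $\mu$-average of $y$ on each cell. The first relation in (7) becomes $\int|f-\bar f|\,d\mu\to0$. By Cauchy–Schwarz, the second becomes
$$\int(y-\bar f)g\,d\mu\to0 .\tag{9}$$

**Step 4: the factor due to irrelevant features.** We claim that
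$$\int(y-\bar f)\,\psi(G^\circ)\,d\mu\le o_{\mathbb P}(1).\tag{10}$$
The integral vanishes if $\psi$ is constant, so assume $0<\lambda<\infty$.

Let $G^\circ_R$ be $G^\circ$ clipped at $\pm R$. Replacing $G^\circ$ by $G_R^\circ$ increases $-(y-f)G^\circ$ by at most $(|G^\circ|-R)_+$ at a real sample. At a synthetic sample, where $y-f\ge0$, the increase is at most $(G^\circ-R)_+$. Both terms have expectation at most $C/R$, the latter by Lemma B.2 (iv). Use (4), apply Lemma B.4 to $G_R^\circ$, and let $R\to\infty$. After replacing $f$ by $\bar f$ as above, we obtain
$$-\int(y-\bar f)\,G^\circ\,d\mu\le o_{\mathbb P}(1).\tag{11}$$

Each cell $A$ is a box, so $g$ and $G^\circ$ are independent under $Q(\cdot\mid A)$. Under $\mu$, the law of class $1$ in $A$ is $Q(\cdot\mid A)$ tilted by $e^{g+\psi(G^\circ)}$. For any function $v$ of $G^\circ$, the integral $\int_A(y-\bar f)v\,d\mu$ is a nonnegative multiple of the difference between the two class means of $v$ in $A$. By independence, this difference is
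$$\frac{\operatorname{Cov}_Q\big(e^{\psi(G^\circ)},v\mid A\big)}{\mathbb E_Q\big[e^{\psi(G^\circ)}\mid A\big]} .$$
Take $v=-\lambda G^\circ-\psi(G^\circ)$. Both $v$ and $e^{\psi(G^\circ)}$ are nonincreasing in $G^\circ$, so their covariance is nonnegative. Summing over cells and using (11) proves (10).

**Step 5: conclusion.** The logistic function is increasing and $\frac14$-Lipschitz. Hence, in every cell,
$$4\operatorname{Var}_\mu(m\mid A)\le\operatorname{Cov}_\mu\big(m,\,g+\psi(G^\circ)\mid A\big).$$
Summing over cells and using (9) and (10),
$$4\int(m-\bar f)^2d\mu\le\int(y-\bar f)\big(g+\psi(G^\circ)\big)d\mu\le o_{\mathbb P}(1).$$
Thus $\int(f-m)^2d\mu\to0$. Subtracting $\int(y-m)^2d\mu$ from both sides of (8), written for $\mu$, gives (3). ∎

Without synthetic samples, Steps 1, 3 and 5 apply with $\psi=\log\rho$ for no rebalancing, and with $\psi=0$ for class weights. This gives the two limits quoted after Theorem 4.3.

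### A.5 Proof of Corollary 4.4

Under both $P$ and $Q$, the pair $(g,G)$ converges in law to the independent pair $(g,\zeta)$. By Theorem 4.3, the two class-conditional laws of $F_n$ converge weakly, in probability, to those of the logistic transform of $g+\psi(\zeta)$. These laws have no atom, which gives the limits of the recall.

The false positive rate at recall $t$ also converges, for almost every $t$, to the rate $\mathrm{FPR}(t)$ of the limiting score. By dominated convergence, the two areas tend to
$$1-\int_0^1\mathrm{FPR}(t)\,dt\qquad\text{and}\qquad\int_0^1\frac{\rho t}{\rho t+\mathrm{FPR}(t)}\,dt .$$

By the Neyman–Pearson lemma, for $t\in(0,1)$ the smallest false positive rate is attained only by a test $\{g>c_t\}$, up to null sets. If $\psi$ is constant, the limiting score yields this test. If $0<\lambda<\infty$, then $\psi(\zeta)$ is unbounded above. Every test $\{g+\psi(\zeta)>c\}$ then meets $\{g<c_t\}$ with positive probability, so it is strictly worse. ∎

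### A.6 Proof of Proposition 4.5

By the proof of Theorem 4.3, it suffices to check (5).

**(a)** Given the data and the center, $Z\sim\mathcal N(\hat b,\hat\Sigma)$. The conditional mean of $\|Z\|^2$ is $S=\|\hat b\|^2+\operatorname{tr}\hat\Sigma$, which is the average squared norm of the center and its $K$ neighbors. Equivalence of Gaussian moments and Lemma B.2 (v) give $\mathbb E\|Z\|^6\le C\,\mathbb ES^3\le Cd^3$. By rotation invariance, $\mathbb EZ_j^6\le C$.

We next bound $S$. Fix a small $\varepsilon>0$ and let $\|x\|^2=d+O(\sqrt d)$. A draw from $\mathcal N(\varepsilon x,I_d)$ falls in $B(x,\sqrt{(2-\varepsilon)d})$ with probability tending to one. At this draw, the density of $P$ with respect to $\mathcal N(\varepsilon x,I_d)$ is $\exp(-\varepsilon^2d/2+O_{\mathbb P}(\sqrt d))$. The ball therefore has $P$-measure at least $e^{-\varepsilon^2d}$, which exceeds $n^{-1/2}$ for small $\varepsilon$ because $d=O(\log n)$.

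By Lemma B.2 (i) and (ii), a uniformly chosen neighbor thus satisfies $h^2d/(4e)\le D^2\le(2-\varepsilon)d$ with probability tending to one. Averaging the first inequality of Lemma B.2 (iv) over the neighbors gives
$$S\le d-A_nh^2d+\sqrt d\,\xi',$$
where $A_n\ge0$, $\mathbb P(A_n\ge c)\to1$ and $\mathbb E|\xi'|\le C$.

It remains to compare $\|Z\|^2$ with $S$. Its conditional variance is
$$4\hat b^\top\hat\Sigma\hat b+2\operatorname{tr}\hat\Sigma^2\le4\|\hat\Sigma\|_{\rm op}S .$$
Condition on the center and on the distance to its $(K+1)$-th neighbor. The $K$ neighbors, in random order, are then i.i.d. from $P$ restricted to a ball. Let $\bar b$ be the mean of this law. All its exponential tilts have covariance at most $I_d$ (Brascamp and Lieb, 1976), so it is $1$-sub-Gaussian around $\bar b$.

Let $\Xi$ be the $K\times d$ matrix whose rows are the neighbors minus $\bar b$. For unit vectors $u,v$, the variable $u^\top\Xi v$ is $1$-sub-Gaussian. A union bound over $\frac14$-nets of the two spheres gives $\mathbb E\|\Xi\|_{\rm op}^2\le C(K+d)$. Since $\mathbb E\|X_c-\bar b\|^2\le\mathbb ED^2\le2d$,
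$$\mathbb E\|\hat\Sigma\|_{\rm op}\le\frac{\mathbb E\|\Xi\|_{\rm op}^2+\mathbb E\|X_c-\bar b\|^2}{K+1}\le C .$$
By Cauchy–Schwarz, $\mathbb E|\,\|Z\|^2-S\,|\le C\sqrt d$. Hence $T(Z)\ge A_n-\xi''/\lambda_n$ with $\mathbb E|\xi''|\le C$, and (5) holds.

**(b)** Here $h\to1$ and all coordinates are bounded. Apply Hoeffding's inequality with a union bound. With probability tending to one, all minority samples have squared norm $(1+o(1))d$, and all their pairs are at squared distance $(2+o(1))d$. By identity (12) below, $T(Z)=2W(1-W)+o_{\mathbb P}(1)$. As $T(Z)$ is bounded, (5) follows. ∎

## B TECHNICAL LEMMAS

### B.1 Exponential tilts on the sphere

**Lemma B.1.** *Let $d\ge2$, let $\theta$ be uniform on the unit sphere, and let $\Lambda(a)=\log\mathbb Ee^{a\theta_1}$. For $a>0$,*
$$\frac{\sqrt{d^2+4a^2}-d}{2a}\le\Lambda'(a)\le\frac ad,\qquad\Lambda'(a)\ge\frac ad-\frac{a^3}{d^3},\qquad\Lambda''(a)\le\frac1d .$$
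*In particular, $0\le a^2/(2d)-\Lambda(a)\le a^4/(4d^3)$.*

*Proof.* We have $\Lambda'=I_{d/2}/I_{d/2-1}$, and the first two inequalities are bounds of Amos (1974) on this ratio of Bessel functions. The lower one is equivalent to $\Lambda'^2+d\Lambda'/a\ge1$. It gives $\Lambda'\ge(a/d)(1-\Lambda'^2)\ge a/d-a^3/d^3$. Bessel's equation then yields
$$\Lambda''=1-\Lambda'^2-\frac{d-1}{a}\Lambda'\le\frac{\Lambda'}{a}\le\frac1d .$$
The last claim follows by integration. ∎

### B.2 The center and its partner

Part (i) below is the computation underlying the density formula of Elreedy et al. (2023); see also Sakho et al. (2026, Lemma C.1).

**Lemma B.2.** *Apply SMOTE to $P=\mathcal N(0,I_d)$, with $1\le K<n$. Let $D=\|X_p-X_c\|$, $U=P(B(X_c,D))$ and $\Delta=\min(D^2,2d)$.*

*(i) The pair $(X_c,X_p)$ has density $\varphi(x)\varphi(x')H\big(P(B(x,\|x'-x\|))\big)$, where $H\le n/K$ is a nonincreasing probability density on $[0,1]$. Given $X_c$, the variable $U$ has density $H$, and $\mathbb EU\le K/n$.*

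*(ii) $\mathbb P\big(D^2\le h^2d/(4e)\big)\le2^{-d}$.*

*(iii) Given $(X_c,D)$, the variable $\langle X_c,X_p-X_c\rangle$ has mean $-a\Lambda'(a)$ and variance at most $a^2/d$, where $a=D\|X_c\|$.*

*(iv) There is a random variable $\xi\ge0$ with $\mathbb E\xi^2\le C$ such that*
$$\|X_p\|^2\le d-\frac{\Delta(2d-\Delta)}{6d}+\sqrt d\,\xi,\qquad\|Z\|^2\le d-W(1-W)D^2+\sqrt d\,\xi .$$

*(v) $\mathbb ED^2\le2d$, $\mathbb E\|X_p\|^6\le Cd^3$ and $\max_j\mathbb EZ_j^6\le C$.*

*Proof.* (i) A point is a candidate partner when at most $K-1$ of the other $n-2$ points are closer to the center. This gives the density, with
$$H(u)=\frac{n-1}K\,\mathbb P\big(\mathrm{Bin}(n-2,u)\le K-1\big).$$
Given $X_c$, the variable $U$ is a uniform choice among the $K$ smallest of $n-1$ uniform variables. Its mean is $(K+1)/(2n)$.

(ii) This is (1) with $\Sigma=I_d$, $\kappa=1/(2\pi)$ and $\omega=1$.

(iii) By (i), given $(X_c,D)$, the direction $\theta$ of $X_p-X_c$ has density proportional to $e^{-D\langle X_c,\theta\rangle}$. Apply Lemma B.1.

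(v) As $H$ is nonincreasing, $U$ is stochastically smaller than a uniform variable. Hence $D^2$ is stochastically smaller than the squared distance between two independent samples, which has law $2\chi^2_d$. The bounds follow from $\max(\|X_p\|,\|Z\|)\le\|X_c\|+D$ and the rotation invariance of $Z$.

(iv) Let $R^2=\|X_c\|^2$. By (iii), $\|X_p\|^2$ differs from its conditional mean by a variable with second moment at most $4\,\mathbb E[D^2R^2]/d\le Cd$. By Lemma B.1, this conditional mean is at most
$$R^2+D^2+d-\sqrt{d^2+4D^2R^2}.$$
The square root is $1/(2d)$-Lipschitz on $[d^2,\infty)$, and $\Delta\le2d$. Therefore
$$\sqrt{d^2+4D^2R^2}\ge\sqrt{d^2+4d\Delta}-4(d-R^2)_+ .$$
Moreover,
$$\sqrt{d^2+4d\Delta}-(d+\Delta)=\frac{\Delta(2d-\Delta)}{\sqrt{d^2+4d\Delta}+d+\Delta}\ge\frac{\Delta(2d-\Delta)}{6d}.$$
The conditional mean is thus at most
$$d-\frac{\Delta(2d-\Delta)}{6d}+4|R^2-d|+(D^2-2d)_+ .$$
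The last two terms have second moment $O(d)$, using the stochastic domination in (v). This proves the first inequality. After enlarging $\xi$, the second follows from
$$\|Z\|^2=(1-W)\|X_c\|^2+W\|X_p\|^2-W(1-W)D^2 .\tag{12}$$
∎

### B.3 Greedy splits

**Lemma B.3.** *Grow a tree as in Section 4.1 on a random empirical law $\hat\mu$ such that $\max_j\mathbb E\int(1+|x_j|)^6d\hat\mu\le C$. There is a deterministic level $\ell<k$ such that*
$$\sum_{j=1}^d\mathbb E\Big|\int(y-f_\ell)\,x_j^2\,d\hat\mu\Big|\le\frac{Cd}{\sqrt k},\qquad\max_{j\le s}\mathbb E\Big|\int(y-f_\ell)\,g_j(x_j)\,d\hat\mu\Big|\le C\sqrt{\frac d{k\,m_{\rm try}}}.$$

*Proof.* The Gini impurity is twice the variance of $y$. For a cell $A$, let $\gamma_j(A)$ be the largest decrease of the conditional variance of $y$ obtained by splitting along coordinate $j$. At a given level, let $\Gamma_j=\sum_A\hat\mu(A)\gamma_j(A)$.

Average over the candidate coordinates drawn at this level. The expected decrease of the training error is at least $d^{-1}\sum_j\mathbb E\Gamma_j$. It is also at least $(m_{\rm try}/d)\,\mathbb E\Gamma_j$ for each $j$. The total decrease over $k$ levels is at most $1/4$, so some level $\ell$ satisfies
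$$\sum_j\mathbb E\Gamma_j\le\frac d{4k},\qquad\max_j\mathbb E\Gamma_j\le\frac d{4k\,m_{\rm try}}.\tag{13}$$

Splitting $A$ at $x_j=u$ decreases the variance by $\operatorname{Cov}_A(y,\mathbf 1\{x_j>u\})^2/(q(1-q))$, where $q=\hat\mu(x_j>u\mid A)$. Since $q(1-q)\le\hat\mu(|x_j|\ge|u|\mid A)$, the Cauchy–Schwarz and Markov inequalities give
$$\Big|\int(y-f_\ell)\mathbf 1\{x_j>u\}\,d\hat\mu\Big|\le\sqrt{\Gamma_j\,\hat\mu(|x_j|\ge|u|)}\le\frac{\sqrt{\Gamma_jJ_j}}{(1+|u|)^3},$$
where $J_j=\int(1+|x_j|)^6d\hat\mu$.

Let $v$ be absolutely continuous with $|v'(u)|\le C(1+|u|)$. Integrating against $v'(u)\,du$ and taking expectations gives
$$\mathbb E\Big|\int(y-f_\ell)v(x_j)\,d\hat\mu\Big|\le C\sqrt{\mathbb E\Gamma_j}.$$
Apply this to $v(u)=u^2$ and to $v=g_j$, then use (13) and Cauchy–Schwarz. ∎

### B.4 A uniform law of large numbers

**Lemma B.4.** *Let $\hat\mu^\circ$ and $\mu$ be as in Appendix A.4. Let $\mathcal T$ be the set of $[-1,1]$-valued functions that are constant on the leaves of some axis-aligned tree of depth at most $k$. For any deterministic, uniformly bounded functions $v_n(x,y)$,*
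$$\sup_{t\in\mathcal T}\Big|\int t\,v_n\,d(\hat\mu^\circ-\mu)\Big|\to0\quad\text{in probability.}$$

*Proof.* We first show that, for fixed $\varepsilon>0$ and uniformly over deterministic functions $|\phi|\le1$,
$$\mathbb P\Big(\Big|\int\phi\,d(\hat\mu^\circ-\mu)\Big|>\varepsilon\Big)\le\exp\big(-n^{1-o(1)}\big).\tag{14}$$
The bias vanishes because $\mathbb E\hat\mu^\circ-\mu\to0$ in total variation. Hoeffding's inequality controls the real samples, the synthetic draws given the data, and the bootstrap given the augmented sample.

If $\lambda<\infty$, we must also control $\mathbb E[\phi(Z,1)\mid\text{data}]$. This is an average of terms in $[-1,1]$ over the $nK$ edges of the neighbor graph. A $\frac12$-net of the sphere covers $\mathbb R^d$ by at most $5^d$ cones of angular diameter at most $\pi/3$. In each such cone with apex at a sample, only the $K$ points closest to the apex can have it as a neighbor (Stone, 1977). In-degrees are thus at most $K5^d$.

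Moving one sample changes its own $K$ edges. It also changes at most one edge of each point that had it, or now has it, as a neighbor. The average therefore changes by at most $6\cdot5^d/n$. McDiarmid's inequality bounds the deviation probability by $2\exp(-c\varepsilon^2n25^{-d})$. Since $d=o(\log n)$ in this case, (14) follows.

Now round the thresholds of $t\in\mathcal T$ to the quantiles of order $i/n$ of the marginals of $P$, and its values to multiples of $1/n$. The rounded function $t'$ satisfies $|t-t'|\le1/n+2\cdot\mathbf 1_E$, where $E$ is a union of at most $2^k$ slabs between consecutive quantiles. The $x$-marginal of $\mu$ has a density bounded in $L^2(P)$, so
$$\mu(E)\le C\sqrt{P(E)}\le C\sqrt{2^k/n}\to0 .$$
There are $\exp(O(n^\beta\log n))$ possible pairs $(t',E)$. Since $\beta<1$, a union bound in (14) over the functions $t'v_n$ and $\mathbf 1_E$ completes the proof. ∎
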